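\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[A reflection principle and the Erlang C formula]%
{A reflection principle for the $M/G/\infty$ fluid queue and the accuracy of the Erlang C formula}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that the delay probability of a fluid queue with $s$ servers and $M/G/\infty$ input lies
between the Erlang C formula and twice that formula. This holds for every integer $s$, every stable
load and every holding time distribution with finite mean, and the factor two cannot be improved.
In the Halfin-Whitt regime the worst case equals $2(1-\Phi(\beta))$, and an explicit square-root
staffing rule is safe for all loads and all holding times. The results concern the fluid model, in
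which the servers share the backlog, and not the first-come first-served $M/G/s$ queue.
\end{abstract}
\maketitle

Many-server systems are usually dimensioned with the Erlang C formula, the probability of waiting in
the $M/M/s$ queue with offered load $a<s$. Let $N$ be a Poisson random variable with mean $a$, and
write $p_a(n)=\Pr\{N=n\}$. In the $M/M/s$ queue the probability of $n<s$ busy servers is proportional
to $p_a(n)$, and the mean number of idle servers is $s-a$. The formula can therefore be written as
\begin{equation}\label{C}
C(s,a)=1-\frac{(s-a)\Pr\{N<s\}}{\E[(s-N)^+]}\ .
\end{equation}
Under square-root staffing, $s=a+\beta\sqrt a$, it converges as $a\to\infty$ to
$C_*(\beta)=(1+\beta\,\Phi(\beta)/\phi(\beta))^{-1}$, see \cite{HW}, where $\Phi$ and $\phi$ are the
standard Normal distribution and density functions. This limit underlies the staffing rules of
\cite{BMR,JLZ}. D'Auria \cite{DA} proved that the convergence is monotone, so that $C_*(\beta)$ is a
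lower bound for every finite system.

Such a guarantee has two limitations. It assumes exponential holding times, and it is a lower bound,
whereas a safe staffing rule needs an upper bound. We remove both limitations in a classical fluid
version of the delay model.

Calls arrive according to a Poisson process of rate $a$, and their holding times are independent with
a distribution $G$ on $(0,\infty)$ of mean one. Each call produces work at rate one while it lasts.
There are $s$ servers of unit speed, and the work that finds no free server waits in a common buffer,
from which any server can take it. If $N(t)$ is the stationary number of calls in progress, an
$M/G/\infty$ process, the buffer content is
$$V(t)=\sup_{u\le t}\int_u^t (N(v)-s)\,dv\ .$$
The \emph{delay probability} is the probability that an arriving call finds all the servers busy,
$$D_G(s,a)=\Pr\{V(0)>0\ \text{ or }\ N(0)\ge s\}\ .$$
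This model was analyzed exactly for exponential holding times in \cite{Ko} and for one server in
\cite{Co}. For general $s$ and $G$ the literature deals mostly with the tail of $V$, see for example
\cite{BZ}. For the first-come first-served queue, upper bounds on the delay probability that scale
correctly in the Halfin-Whitt regime are given in \cite{Go,LG}, with constants that depend on higher
moments of the service time.

The purpose of this note is to prove that $D_G$ is determined by $s$ and $a$ up to a factor of two,
and that two is the exact price of not knowing $G$. The upper bound implies that
$$\Pr\Big\{\sup_{t>0}\ \frac1t\int_0^t N(v)\,dv>s\Big\}<2\Pr\{N(0)\ge s\}\ .$$
This has the form of the reflection principle, but it concerns the time averages of a stationary
process, which have neither independent increments nor any symmetry. (Tail asymptotics for the
corresponding Gaussian supremum are studied in \cite{DT}.) The main tool of the proof is a pathwise
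comparison with Engset systems, in which the calls arrive faster when there is spare capacity. It turns
the maximal ergodic theorem into a family of weighted inequalities, and a suitable mixture of the
weights gives the result.

\begin{theorem}\label{T1}
For every integer $s\ge1$, every $0<a<s$ and every $G$,
\begin{equation}\label{main}
C(s,a)\ \le\ D_G(s,a)\ <\ 2\Pr\{N\ge s\}\ \le\ 2\,C(s,a)\ .
\end{equation}
Moreover, the probability of no delay satisfies
\begin{equation}\label{nodelay}
1-D_G(s,a)\ \ge\ (s-a)\sum_{b=1}^\infty\frac{b}{b+2}\,\frac{p_{a+b}(s+b)}{a+b}\ .
\end{equation}
\end{theorem}

In particular, by \cite{DA}, the bound $D_G(a+\beta\sqrt a,a)>C_*(\beta)$ holds for every $G$.

We state the comparison for several classes of calls, since this costs nothing. There are finitely
many independent classes. Class $i$ has Poisson arrivals of rate $\lambda_i$, holding time
distribution $G_i$ with finite mean $m_i$, and load $a_i=\lambda_im_i$. Its calls produce work at rate
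$h_i\in(0,1]$. The capacity $s>0$ may be any real number. If $N_i(t)$ is the stationary number of
calls of class $i$, the spare capacity is
$$Y(t)=s-\sum_i h_iN_i(t)\ ,$$
and $V(0)=\sup_{u\le0}\int_u^0(-Y(v))\,dv$. We take right-continuous paths and write $Y=Y(0)$.

The law of the set of intervals occupied by the calls is invariant under time reversal. Hence $Y$ and
the event $\{V(0)>0\}$ have the same joint law as $Y$ and the event
$$R=\Big\{\int_0^tY(v)\,dv<0\ \text{ for some } t>0\Big\}\ .$$
Note that $\{Y<0\}\subset R$.

\begin{lemma}\label{L}
Let $g\ge0$ be a bounded function on the set of possible values of $Y$, with $g(s)>0$. Suppose that for
some $\theta\ge0$ and $K<\infty$, and for all $y$ and $i$,
\begin{equation}\label{g}
(1+\theta h_iy)\,g(y)\ \le\ g(y-h_i)\ \le\ K\,g(y)\ .
\end{equation}
Then $\E[Yg(Y);R]\le0$.
\end{lemma}

\begin{proof}
Let $\E^g$ be the expectation under the measure with density $g(Y)/\E[g(Y)]$. Under this measure the
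numbers of calls present at time $0$ have the law
$$\pi(\mathbf n)\ \propto\ g\Big(s-\sum_ih_in_i\Big)\prod_ip_{a_i}(n_i)\ .$$
Given these numbers, the residual holding times are independent, with density $(1-G_i)/m_i$ in class
$i$. The arrivals after time $0$ are unaffected. They form Poisson processes $\Pi_i$ of rates
$\lambda_i$, independent of the initial state.

We build a second system on the same probability space, with the same initial calls, and denote its
spare capacity by $Y^*(t)$. Put $r_i(y)=g(y-h_i)/g(y)$ when $g(y)>0$. In the second system the number of
arrivals of class $i$ in $(0,t]$ is
$$\Pi_i(\Lambda_i(t))\ ,\qquad \Lambda_i(t)=\int_0^t r_i(Y^*(v))\,dv\ ,$$
and the $k$th arrival of each class has the same holding time in the two systems. By the right-hand
inequality in (\ref{g}) the $r_i$ are bounded and $Y^*$ never leaves the set $\{g>0\}$. So the
construction can be carried out from one jump to the next. It is the usual random time change
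representation \cite{Ku} of an infinite-server system in which class $i$ arrives at rate
$\lambda_ir_i(Y^*(t))$.

The law $\pi$ satisfies the detailed balance equations
$$\pi(\mathbf n)\,\lambda_i\,r_i\Big(s-\sum_jh_jn_j\Big)=\pi(\mathbf n+\mathbf e_i)\,\frac{n_i+1}{m_i}\ .$$
The insensitivity theorem, in the form given in \cite{Za}, says that under these equations $\pi$,
together with independent residual times of densities $(1-G_i)/m_i$, is a stationary law for arbitrary
$G_i$ with means $m_i$. Therefore $Y^*$ is a stationary process under $\E^g$.

Define $R^*$ from $Y^*$ as $R$ was defined from $Y$. Hopf's maximal ergodic theorem \cite{Kr} states
that an integrable stationary sequence $(\xi_k)$ satisfies
$\E[\xi_1;\ \inf_k(\xi_1+\dots+\xi_k)<0]\le0$. We apply it to the averages of $Y^*$ over consecutive
intervals of length $2^{-j}$. As $j\to\infty$ the events increase to $R^*$, and $\xi_1\to Y^*(0)=Y$
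in $L^1$. It follows that
\begin{equation}\label{hopf}
\E^g[Y;R^*]\le0\ .
\end{equation}

We claim that $R\subset R^*$. Outside $R^*$, the left-hand inequality in (\ref{g}) gives
$$\Lambda_i(t)\ \ge\ t+\theta h_i\int_0^tY^*(v)\,dv\ \ge\ t\qquad\text{for all } t \text{ and } i\ .$$
Thus every call arrives in the second system no later than in the first. A call of class $i$ with
arrival time $u$ and holding time $x$ has produced the work $h_i\min\{x,(t-u)^+\}$ by time $t$, and
this is non increasing in $u$. Hence $\int_0^tY\ge\int_0^tY^*\ge0$ for all $t$, which proves the claim.

Finally $Y\ge0$ on $R^*\setminus R$, so that $\E^g[Y;R]\le\E^g[Y;R^*]\le0$ by (\ref{hopf}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Here there is one class, $h_1=1$ and $Y=s-N(0)$. For $k\ge1$ let
$$x_k=\Pr\{Y=k,\ R\}\ ,\qquad z_k=\Pr\{Y=k,\ R^c\}\ ,$$
so that $D_G=\Pr\{N\ge s\}+\sum_kx_k=1-\sum_kz_k$.

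We start with the lower bound. Since $a<s$, the ergodic theorem shows that $V$ is finite. The difference
$$V(1)-V(0)=\int_0^1\big(Y(t)^+1\{V(t)=0\}-Y(t)\big)\,dt$$
is integrable, and it has mean zero because $V(0)$ and $V(1)$ have the same law. Therefore
\begin{equation}\label{cons}
\sum_kk\,z_k=s-a\ .
\end{equation}
Removing one of the calls present at time $0$ can only increase the path $Y(\cdot)$, so
$\Pr\{R^c\mid Y=k\}$ is non decreasing in $k$. Chebyshev's association inequality then gives
$$\frac{s-a}{1-D_G}=\frac{\sum_kk\,z_k}{\sum_kz_k}\ \ge\ \frac{\E[Y^+]}{\Pr\{Y>0\}}=\frac{s-a}{1-C(s,a)}\ ,$$
which is the first inequality in (\ref{main}). The last one follows from (\ref{C}) and
$\E[(s-N)^+]\ge s-a$.

For the upper bound, fix an integer $b\ge1$ and take $g(y)=p_b(b+y)$, which vanishes for $y<-b$. Then
$g(y-1)=(1+y/b)\,g(y)$, so (\ref{g}) holds with $\theta=1/b$. The second system in the proof of Lemma
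\ref{L} is now the Engset system with $s+b$ sources. After dividing by $b$, the lemma reads
\begin{equation}\label{engset}
\sum_{k\ge1}\frac kb\,p_b(b+k)\,x_k\ \le\ \sum_{k\ge1}\frac kb\,p_b(b-k)\,p_a(s+k)\ .
\end{equation}

We combine these inequalities by means of two classical probability distributions, those of
Borel--Tanner \cite{Ta} and of Kendall \cite{Ke}. For every integer $k\ge1$,
\begin{equation}\label{mass}
\sum_{b\ge1}\frac kb\,p_b(b-k)=1\ ,\qquad
\int_0^\infty f_k(v)\,dv=1\ ,\quad\text{where } f_k(v)=\frac{k\,v^{v+k-1}e^{-v}}{\Gamma(v+k+1)}\ .
\end{equation}
They describe the time to empty a critically loaded dam of initial content $k$, with Poisson and with
gamma input respectively. The coefficient of $x_k$ in (\ref{engset}) is exactly $f_k(b)$.

Write $f=f_1$. We have $(\log f)''(v)=1/v-\sum_{j\ge2}(v+j)^{-2}>0$, so $f$ is convex and, being
integrable, decreasing. The ratio
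$$\frac{f_k(v)}{f(v)}=k\prod_{j=2}^k\frac{v}{v+j}$$
is non decreasing in $v$. Put $w_b=f(b)^{-1}\int_{b-1}^bf\ge1$. Then $\int_{b-1}^bf_k\le w_bf_k(b)$,
and so $\sum_bw_bf_k(b)\ge1$ for every $k$.

We multiply (\ref{engset}) by $w_b=1+(w_b-1)$ and sum over $b$. We use the first identity in
(\ref{mass}), the bound $p_a(s+k)<p_a(s)$, and
$\sum_k\frac kb\,p_b(b-k)=p_b(b)=(b+1)f(b)$. The result is
$$\sum_kx_k\ \le\ \Pr\{N>s\}+\gamma\,p_a(s)\ ,\qquad
\gamma=\sum_{b\ge1}(b+1)\Big(\int_{b-1}^bf-f(b)\Big)\ .$$

To complete the proof of (\ref{main}) we check that the absolute constant $\gamma$ is less than one.
Let $A=\int_0^1f$. For $b\ge2$ convexity gives $\int_{b-1}^bf-f(b)\le\frac12(f(b-1)-f(b))$, and
summation by parts yields
$$\gamma\ \le\ 2A-\tfrac12f(1)+\tfrac12\sum_{b\ge2}f(b)\ .$$
Again by convexity, $\sum_{b\ge2}f(b)\le\int_{3/2}^\infty f\le1-A-\frac12f(\frac32)$. Thus
$$\gamma\ \le\ \tfrac32A+\tfrac12-\tfrac12f(1)-\tfrac14f(\tfrac32)\ .$$
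The function $f(v)=v^ve^{-v}/\Gamma(v+2)$ satisfies $f(0)=1$ and
$$f(\tfrac14)<0.487,\quad f(\tfrac12)<0.323,\quad f(\tfrac34)<0.237,\quad
0.183<f(1)<0.184,\quad f(\tfrac32)>0.123 .$$
The trapezoidal rule with step $1/4$ overestimates the integral of a convex function, and it gives
$A<0.41$. Hence $\gamma<0.993$.

It remains to prove (\ref{nodelay}). With the same $g$, the lemma can also be written as
$\E[Yg(Y);R^c]\ge\E[Yg(Y)]$, that is
\begin{equation}\label{engset2}
\sum_kf_k(b)\,z_k\ \ge\ \frac1b\sum_n(s-n)\,p_a(n)\,p_b(s+b-n)=\frac{s-a}{a+b}\,p_{a+b}(s+b)\ .
\end{equation}
The equality holds because one of two independent Poisson variables, given their sum, is binomial.
Since $(1+1/b)^{b+1}\ge e$, we have $f(b+1)/f(b)\ge b/(b+2)$. The monotonicity of $f$ and of $f_k/f$
now gives
$$1\ \ge\ \sum_{b\ge1}\int_b^{b+1}f_k\ \ge\ \sum_{b\ge1}\frac{b}{b+2}\,f_k(b)\ .$$
Multiplying (\ref{engset2}) by $b/(b+2)$ and summing over $b$, we obtain (\ref{nodelay}).
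\end{proof}

We next show that the upper bound is exact in the Halfin-Whitt regime. Write $\bar\Phi=1-\Phi$, and let
$G_\varepsilon(x)=1-(1+x/\varepsilon)^{-1-\varepsilon}$ be the Pareto distribution with mean one and
index $1+\varepsilon$.

\begin{theorem}\label{T2}
Let $a\to\infty$, with $s>a$ an integer and $(s-a)/\sqrt a\to\beta\in[0,\infty)$. Then
\begin{equation}\label{worst}
\lim_{a\to\infty}\ \sup_GD_G(s,a)
=\lim_{\varepsilon\downarrow0}\ \liminf_{a\to\infty}D_{G_\varepsilon}(s,a)=2\,\bar\Phi(\beta)\ .
\end{equation}
In particular, neither factor $2$ in (\ref{main}) can be replaced by a smaller constant in an upper
bound for $D_G$. If $\beta=0$, then, uniformly in $G$,
\begin{equation}\label{heavy}
\sqrt{2/\pi}-o(1)\ \le\ \frac{\sqrt a}{s-a}\,\big(1-D_G(s,a)\big)\ \le\ \sqrt{\pi/2}+o(1)\ .
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{main}) and the central limit theorem, $\limsup_a\sup_GD_G\le2\bar\Phi(\beta)$. For the
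converse take $G=G_\varepsilon$. The covariance function of $N(\cdot)$ is then $a\,r(|t|)$, with
$$r(t)=\int_t^\infty(1-G_\varepsilon(x))\,dx=(1+t/\varepsilon)^{-\varepsilon}\ .$$
Fix $0<u_1<\dots<u_m<1$, put $t_j=\varepsilon\,u_j^{-1/\varepsilon}$, and define
$$Z_j=\frac1{t_j\sqrt a}\int_0^{t_j}(N(v)-a)\,dv\ .$$
The event $\{\max_jZ_j>(s-a)/\sqrt a\}$ is contained in $R$. The vector $\sqrt a\,(Z_j)$ is a centered
compound Poisson vector whose intensity is proportional to $a$. So, as $a\to\infty$, $(Z_j)$ converges
to a centered Normal vector. For $j\le l$ its covariances are
$$\E\big[r(|t_jU-t_lU'|)\big]
=u_j\,\E\Big[\big(u_j^{1/\varepsilon}+|U-(t_l/t_j)\,U'|\big)^{-\varepsilon}\Big]\ ,$$
where $U$ and $U'$ are independent and uniform on $(0,1)$.

The last expectation lies between $2^{-\varepsilon}$ and $2^\varepsilon/(1-\varepsilon)$ when
$\varepsilon<1$. As $\varepsilon\downarrow0$ the covariances therefore tend to those of a standard
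Brownian motion $B$ at the times $u_j$, and
$$\liminf_{\varepsilon\downarrow0}\ \liminf_{a\to\infty}D_{G_\varepsilon}(s,a)\ \ge\ \Pr\{\max_jB(u_j)>\beta\}\ .$$
As the $u_j$ become dense in $(0,1)$, the right-hand side tends to
$\Pr\{\max_{[0,1]}B>\beta\}=2\bar\Phi(\beta)$. This proves (\ref{worst}). The optimality of the
factors follows because $\Pr\{N\ge s\}\to\bar\Phi(\beta)$, and $C_*(\beta)/\bar\Phi(\beta)\to1$ as
$\beta\to\infty$.

Now let $\beta=0$. The upper bound in (\ref{heavy}) follows from $D_G\ge C$ and (\ref{C}), since
$\Pr\{N<s\}\to1/2$ and $\E[(s-N)^+]/\sqrt a\to\phi(0)$. By Stirling's formula,
$p_{a+b}(s+b)\sqrt{2\pi(a+b)}\to1$ uniformly in $b\ge1$. Also
$\sqrt a\sum_b\frac b{b+2}(a+b)^{-3/2}\to2$. The lower bound then follows from (\ref{nodelay}).
\end{proof}

The two theorems give a staffing rule for the fluid queue that uses only the offered load.

\begin{corollary}
Let $0<\delta<1$ and define $\beta$ by $2\bar\Phi(\beta)=\delta$. If $s$ is an integer and
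$$s\ \ge\ a+\beta\sqrt a+\frac{\beta^2}{6}+1\ ,$$
then $D_G(s,a)<\delta$, for every $a>0$ and every $G$. No rule $s=a+\beta'\sqrt a+o(\sqrt a)$ with
$0<\beta'<\beta$ has this property.
\end{corollary}

\begin{proof}
Let $\eta(u)=(1+u)\log(1+u)-u$. The Poisson case of the Zubkov--Serov inequality \cite{ZS,Sh} states
that $\Pr\{N>k\}\le\bar\Phi\big(\sqrt{2a\,\eta(k/a-1)}\big)$ for every integer $k\ge a$. Comparing
second derivatives shows that
$$\eta(u)\ \ge\ 9\big(1+u/3-\sqrt{1+2u/3}\,\big)\qquad\text{for } u\ge0\ .$$
At $u=\beta/\sqrt a+\beta^2/(6a)$ the right-hand side equals $\beta^2/(2a)$. Taking $k=s-1$ we get
$\Pr\{N\ge s\}\le\bar\Phi(\beta)$, and (\ref{main}) applies. The second statement follows from
(\ref{worst}).
\end{proof}

The factor two does not depend on all the calls having the same rate. With unequal rates it holds up
to a correction that vanishes in large systems.

\begin{theorem}\label{T3}
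In the fluid queue with finitely many classes, rates $h_i\in(0,1]$ and holding times of finite mean,
for every $d>0$,
$$\Pr\{V(0)>0\ \text{ or }\ Y\le0\}\ \le\ \Pr\{Y<d\}+\Big(1+\frac1d\Big)\Pr\{Y<0\}\ .$$
In particular, if $\sigma^2=\sum_ih_i^2a_i\to\infty$ and $s=\sum_ih_ia_i+\beta\sigma$, the left-hand
side is at most $2\bar\Phi(\beta)+o(1)$, uniformly in the number of classes, their rates and their
holding time distributions.
\end{theorem}

\begin{proof}
For $\theta\ge0$ let $g_\theta(y)=\exp\{-\theta(y+\frac12)^2/2\}$. Then
$$\frac{g_\theta(y-h_i)}{g_\theta(y)}=\exp\Big\{\theta h_i\Big(y+\frac{1-h_i}2\Big)\Big\}\ \ge\ 1+\theta h_iy\ ,$$
and this ratio is bounded for $y\le s$. So Lemma \ref{L} applies to every $g_\theta$.

The function $u\mapsto(\sqrt{2u}+\frac12)^{-1}$ is bounded and completely monotone. By Bernstein's
theorem, $(|y+\frac12|+\frac12)^{-1}$ is a mixture of the $g_\theta(y)$ with respect to a finite
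measure. Therefore
$$\E\Big[\frac{Y}{|Y+\frac12|+\frac12}\,;\,R\Big]\le0\ .$$
The fraction is at least $-1$ for $Y<0$, non negative for $Y\ge0$, and at least $d/(d+1)$ for $Y\ge d$.
Hence $\Pr\{Y\ge d,\,R\}\le(1+1/d)\Pr\{Y<0\}$, which gives the first statement. For the second, take
$d=\sqrt\sigma$. The central limit theorem for $Y$ holds uniformly because
$\sum_ih_i^3a_i\le\sigma^2$.
\end{proof}

As a final remark, we return to the monotonicity proved in \cite{DA}. Its consequence, the lower bound
$C_*(\beta)$, holds in the fluid queue for every $G$, but the monotonicity itself does not. Take
$\beta=1/2$ and let $a_s$ solve $s=a_s+\frac12\sqrt{a_s}$. By (\ref{cons}), for every $G$,
$$D_G(1,a_1)=a_1=\frac{9-\sqrt{17}}8=0.6096\ldots\ ,\qquad\text{while}\qquad
2\bar\Phi(\tfrac12)=0.6170\ldots$$
By Theorem \ref{T2}, for Pareto holding times with index close to one, all sufficiently large systems
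have a greater delay probability than the single server staffed by the same rule.

It is natural to ask whether the upper bound in (\ref{main}) also holds for the first-come
first-served $M/G/s$ queue, for every $s$ and every $G$. We have not been able to prove this. The proof
of Lemma \ref{L} uses the fact that the emptiness of the fluid buffer depends only on the cumulative
work brought by the calls. In the first-come first-served queue it also depends on the order in which
the calls start, and the time change does not preserve that order.

\end{document}
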